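\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{named}
\newtheorem*{namedtheorem}{Theorem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{The Gambler's Problem by Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of \citet{wang} for the optimal value function of the Gambler's problem, for every real starting capital and every discount factor in $[0,1]$. The formula says that bold play is optimal. The classical proof of this fact removes the first binary digit of the capital and then works through cases. We fix a deadline and remove the last digit. The inductive step then becomes a rearrangement of four numbers. The proof is self-contained and uses no continuity, no martingale, and no uniqueness result for the Bellman equation.
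\end{abstract}

\section{Introduction}

In the Gambler's problem \citep[Example 4.3]{sutton}, a player tries to reach a target by making even-money bets in an unfavorable game. In the continuous version the target is $1$, and a player with capital $s\in(0,1)$ may bet any amount $0<a\le\min\{s,1-s\}$. The capital falls to $s-a$ with probability $p$ and rises to $s+a$ with probability $q=1-p$. Play stops at $0$ or $1$. Arriving at $1$ after $t$ rounds is worth $\gamma^t$, and every other outcome is worth nothing.

The following is the main theorem of \citet[Theorem 12]{wang}. They state it for $p>1/2$, and the proof below also covers $p=1/2$.

\begin{namedtheorem}[Theorem \ref{main}]
For all $0\le\gamma\le1$ and $1/2\le p\le1$, the optimal value function of the continuous problem is given by $v(1)=1$ and
\begin{equation}\label{eq:v}
v(s)=\sum_{i=1}^\infty(1-p)\gamma^i b_i\prod_{j=1}^{i-1}\bigl((1-p)+(2p-1)b_j\bigr)
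\qquad\text{for } s=0.b_1b_2\ldots_{(2)}\in[0,1).
\end{equation}
\end{namedtheorem}

\textbf{Optimal policies and earlier proofs.}
The series \eqref{eq:v} is the value of \emph{bold play}, the policy that always bets $\min\{s,1-s\}$. In gambling theory the game is called red-and-black. The optimality of bold play is due to \citet{dubins} for $\gamma=1$, and the discounted game was treated by \citet{klugman}. Optimality under a deadline is a theorem of Dvoretzky, presented in \citet[Chapter 5]{dubins}.

\citet{wang} verify the Bellman equation on the dyadic rationals by estimates on binary digits, extend it by continuity, and prove a uniqueness lemma. The simplest earlier argument we know is that of Dubins and Savage, as presented by \citet[Section 7]{billingsley} and \citet{siegrist}. It shows that the success probability $Q$ of bold play is continuous and satisfies
\begin{equation}\label{eq:DS}
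pQ(x)+qQ(y)\le Q\Bigl(\frac{x+y}{2}\Bigr),\qquad 0\le x\le y\le1,
\end{equation}
and it concludes by a supermartingale argument. Inequality \eqref{eq:DS} is proved for dyadic $x,y$ by an induction that removes the first digit. There are four cases, according to where $1/2$ falls among $x$, $(x+y)/2$ and $y$. Two of them need further identities for $Q$ at the auxiliary point $x+y-1/2$. This settles $\gamma=1$, and discounting requires an additional argument.

\textbf{Intuitive description of the proof.}
The cases arise because removing the first digit does not preserve the order of numbers. Removing the last digit does, and a deadline supplies a last digit.

With $t$ rounds left, count the capital in whole chips of size $2^{-t}$. The chip size doubles after each round. Up to rounding, a bet therefore divides the chips into two piles, and the gambler keeps the smaller pile with probability $p$. It turns out that bold play meets the deadline exactly as often as dividing evenly in every round. So it is enough to show that an even division is best.

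An uneven division followed by an even one produces four piles, which in increasing order of size have probabilities $p^2\ge pq\ge pq\ge q^2$. This is the worst possible assignment of these probabilities to these piles. The same four piles can be produced by making an even division first, and whichever assignment results, it cannot be worse. This is Lemma \ref{split}.

\textbf{Sources of the ingredients.}
The description of bold play by a random binary number in Lemma \ref{bold} is classical \citep[see][]{siegrist}. Lemmas \ref{bold} and \ref{deadline} together reprove Dvoretzky's theorem. As a statement, Lemma \ref{split} is \eqref{eq:DS} on a dyadic grid. It is also an inequality for weighted binary digit sums, which can be derived from a matching lemma of \citet{graham}; see \citet{simon} for a derivation of this kind. The corresponding divide-and-conquer recurrences are studied by \citet[Examples 4.4 and 4.5, Appendix C]{hwang}, and halving both arguments is a familiar inductive device for digit sums \citep[compare][]{mcilroy}. We claim none of these as new. Our contribution is the proof of Theorem \ref{main} that they lead to, in which a single rearrangement replaces the case analysis and one finite argument serves every $\gamma$. None of the cited results is assumed.

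\subsection{Preliminaries}

Binary expansions never end in an infinite string of $1$s, so the first $t$ digits of $s\in[0,1)$ form the integer $\floor{2^ts}$. This is the convention under which \eqref{eq:v} gives $v(1/2)=q\gamma$, as in \citet{wang}. We take $0^0=1$.

For a given starting capital, a \emph{policy} $\pi$ chooses each bet as a function of the earlier outcomes. Let $T$ be the time at which the capital reaches $1$, with $T=\infty$ if it never does. The value of $\pi$ from $s$ is
\[
f^\pi(s)=\sum_{t=0}^\infty\gamma^t\,\PP^\pi_s(T=t),
\]
and the optimal value is $\sup_\pi f^\pi(s)$. Allowing randomized policies does not change the supremum, since one can condition on their random seed. Bold play is stationary, so the theorem also holds if only stationary policies are allowed.

\subsection{Implications}

The proof compares policies through the distribution of $T$, and $\gamma$ enters the comparison only in the last step. This explains why one policy is optimal for all discount factors. It also gives a meaning to the partial sums of \eqref{eq:v}: the first $t$ terms add up to the optimal value when only $t$ rounds may be played (Corollary \ref{schedule}). The Bellman equation for $v$ follows from the theorem in two lines (Corollary \ref{bellman}).

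\section{Discrete Case}

In the discrete problem the target is a positive integer $N$, and capitals and bets are integers. Its solution \citep[Proposition 1]{wang} follows from Theorem \ref{main}, whose proof does not use this section.

\begin{proposition}
For $0\le\gamma\le1$ and $1/2\le p\le1$, the optimal value of the discrete problem at capital $n$ is $v(n/N)$.
\end{proposition}

\begin{proof}
After division by $N$, a discrete policy is a policy for the continuous problem, so its value is at most $v(n/N)$. Bold play makes only integer bets, and it attains this value by Lemma \ref{bold}.
\end{proof}

\section{Setting}

Fix $p\ge q\ge0$ with $p+q=1$. Let $x_1,x_2,\ldots$ be independent bits, where $x_i=1$ (probability $p$) means that round $i$ is lost and $x_i=0$ (probability $q$) means that it is won. At capital $0$ or $1$ we let the gambler go on betting $0$.

Let $K_t$ be the integer with binary digits $x_1\ldots x_t$, so that $K_0=0$ and $K_{t+1}=2K_t+x_{t+1}$. For integers $t,k\ge0$ put
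\[
F_t(k)=\PP(K_t<k),\qquad k^-=\floor{k/2},\qquad k^+=\lceil k/2\rceil .
\]
The function $F_t$ is nondecreasing, with $F_t(0)=0$ and $F_t(k)=1$ for $k\ge2^t$. The inequality $2K_t+1<k$ is equivalent to $K_t<k^-$, and $2K_t<k$ is equivalent to $K_t<k^+$. Conditioning on the last bit therefore gives
\begin{equation}\label{eq:half}
F_{t+1}(k)=pF_t(k^-)+qF_t(k^+).
\end{equation}

\section{Analysis}

\subsection{Analysis of the Gambler's Problem}

Lemma \ref{bold} computes the probability that bold play reaches the target by time $t$. Lemma \ref{split} is the rearrangement step, and Lemma \ref{deadline} uses it to show that no policy does better.

\begin{lemma}[Bold play]\label{bold}
From any $s\in[0,1]$, bold play has value $v(s)$ and satisfies $\PP_s(T\le t)=F_t(\floor{2^ts})$ for all $t\ge0$.
\end{lemma}

\begin{proof}
This is clear for $s=1$, so let $s=0.b_1b_2\ldots_{(2)}<1$. The first bet is $s$ if $b_1=0$ and $1-s$ if $b_1=1$. Either way, the capital becomes $0.b_2b_3\ldots_{(2)}<1$ if $x_1=b_1$, and it becomes $b_1$ if $x_1\ne b_1$. Repeating this, we see that $T=i$ exactly when
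\[
x_j=b_j\ \text{ for all } j<i,\qquad x_i=0,\qquad b_i=1 .
\]
This event has probability $qb_i\prod_{j<i}(q+(p-q)b_j)$, which is the coefficient of $\gamma^i$ in \eqref{eq:v}. Moreover, $T\le t$ exactly when $x_1\ldots x_t$ is lexicographically smaller than $b_1\ldots b_t$, that is, when $K_t<\floor{2^ts}$.
\end{proof}

\begin{lemma}[An even division is best]\label{split}
For all integers $t\ge0$ and $0\le m\le n$,
\[
pF_t(m)+qF_t(n)\le F_{t+1}(m+n).
\]
\end{lemma}

\begin{proof}
We use induction on $t$. If $n-m\le1$, equality holds by \eqref{eq:half}, so assume $n\ge m+2$. For $t=0$ the right side is then $1$, and the claim holds.

Let $t\ge1$. Since $m<n$, we have $m^-\le m^+\le n^-\le n^+$. Let $A\le B\le C\le D$ be the values of $F_{t-1}$ at these four integers. By \eqref{eq:half}, the left side equals
\[
L=p^2A+pqB+pqC+q^2D .
\]
The integers $m^-+n^+$ and $m^++n^-$ have sum $m+n$ and differ by at most $1$, so they are $(m+n)^-$ and $(m+n)^+$ in some order. The induction hypothesis gives
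\[
F_t(m^-+n^+)\ge pA+qD,\qquad F_t(m^++n^-)\ge pB+qC .
\]
Using \eqref{eq:half} again, we obtain
\begin{align*}
F_{t+1}(m+n)&\ge\min\bigl\{\,p(pA+qD)+q(pB+qC),\ \ p(pB+qC)+q(pA+qD)\,\bigr\}\\
&=L+(p-q)\min\bigl\{\,q(D-C),\ p(B-A)\,\bigr\}\ \ge\ L. \qedhere
\end{align*}
\end{proof}

\begin{lemma}[Deadline bound]\label{deadline}
Every policy $\pi$ satisfies $\PP^\pi_s(T\le t)\le F_t(\floor{2^ts})$ for all $s\in[0,1]$ and $t\ge0$.
\end{lemma}

\begin{proof}
Equality holds if $t=0$ or $s\in\{0,1\}$. Assume the bound at time $t$ for all policies and capitals, and suppose that $\pi$ first bets $a$ from $s\in(0,1)$. Put $m=\floor{2^t(s-a)}$ and $n=\floor{2^t(s+a)}$. Then $0\le m\le n$ and $m+n\le\floor{2^{t+1}s}$. After the first round, $\pi$ continues as some policy from $s-a$ or from $s+a$. The induction hypothesis and Lemma \ref{split} give
\[
\PP^\pi_s(T\le t+1)\le pF_t(m)+qF_t(n)\le F_{t+1}(m+n)\le F_{t+1}(\floor{2^{t+1}s}). \qedhere
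\]
\end{proof}

\begin{theorem}\label{main}
For all $0\le\gamma\le1$ and $1/2\le p\le1$, the optimal value function of the continuous problem is given by $v(1)=1$ and by \eqref{eq:v} on $[0,1)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{bold} and \ref{deadline}, bold play maximizes $\PP^\pi_s(T\le t)$ for all $t$ at once. For every policy,
\[
f^\pi(s)=(1-\gamma)\sum_{t=0}^\infty\gamma^t\,\PP^\pi_s(T\le t)\quad\text{if }\gamma<1,
\qquad
f^\pi(s)=\lim_{t\to\infty}\PP^\pi_s(T\le t)\quad\text{if }\gamma=1 .
\]
Hence bold play maximizes $f^\pi(s)$, and its value is $v(s)$ by Lemma \ref{bold}.
\end{proof}

This completes the proof of the main theorem. Its last step applies to any reward that does not increase with time.

\begin{corollary}\label{schedule}
Suppose that reaching the target at time $i$ is worth $g_i$, where $g_0\ge g_1\ge\cdots\ge0$. Then bold play is optimal. In particular, if the discounted game is limited to $t$ rounds, its optimal value at $s<1$ is the sum of the first $t$ terms of \eqref{eq:v}.
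\end{corollary}

\begin{proof}
With $g_\infty=\lim_i g_i$, the expected reward is $g_\infty\PP^\pi_s(T<\infty)+\sum_{i\ge0}(g_i-g_{i+1})\PP^\pi_s(T\le i)$, and bold play maximizes each term. For the last statement take $g_i=\gamma^i$ for $i\le t$ and $g_i=0$ for $i>t$, and use the distribution of $T$ found in Lemma \ref{bold}.
\end{proof}

\subsection{Analysis of the Bellman Equation}

The Bellman equation for $v$ was not needed above, and it now follows from optimality.

\begin{corollary}\label{bellman}
For $0<s<1$,
\[
v(s)=\max_{0<a\le\min\{s,1-s\}}\gamma\bigl(p\,v(s-a)+q\,v(s+a)\bigr),
\]
and the bold bet attains the maximum.
\end{corollary}

\begin{proof}
The expression being maximized is the value of betting $a$ and then playing boldly. It is at most $v(s)$ by Theorem \ref{main}, and it equals $v(s)$ when $a$ is itself the bold bet.
\end{proof}

\citet{wang} also study the other solutions of this equation. Those results are separate from their main theorem, and we neither use nor reprove them.

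\section{Conclusion and Future Works}

The formula for the optimal value function rests on two finite facts, the last-digit recursion \eqref{eq:half} and the rearrangement in Lemma \ref{split}. The hypothesis $p\ge1/2$ is used once, in the last line of that lemma.

The same line gives an explicit lower bound on what an uneven division loses. It would be interesting to know whether tracking this term leads to an equally short proof of the classification of all optimal policies by \citet{klugman}.

\end{document}
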